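\documentclass[a4paper,11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\SetAlgorithmName{Protocol}{Protocol}{List of Protocols}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\I}{\operatorname{I}}
\newcommand{\HH}{\operatorname{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The Privacy-Utility-Sample Tradeoff of Robust Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user holds $X=(S,U)$ and publishes $Y$. The aim is to maximise $\I(X;Y)$ while keeping $Y$ $\eps$-locally differentially private with respect to $S$. In Robust Local Differential Privacy (RLDP) the distribution $P$ of $X$ is known only through $n$ public samples, and privacy must hold with confidence $1-\alpha$. Earlier work fixes a confidence set and searches for good protocols. We determine the best utility over all protocols and all confidence sets. First, we give a closed formula for every $P$, every alphabet and every $n$, with additive error $O(1+|\log\eps|)$ when $\alpha\le 1/n$. A protocol obtained by sorting the sample attains it, and no method does better even if it is told $P$ in advance. Second, we find the optimum up to $o(1)$ when $\log n\ll\log(1/\alpha)\ll n$ and $P$ has vanishing mass in a critical window of symbol probabilities. In particular, the most that can be released for a given law of $S$ is $\log\frac{(\e^\eps-1)n}{\log(1/\alpha)}-\HH(S)+o(1)$, however large the entropy of $U$. Third, for $\eps\le1$ and a large alphabet of $a$ symbols, $\Theta(a\log(a/\alpha)/\eps^2)$ samples are necessary and sufficient to come within one nat of the optimum for known $P$. The $\chi^2$ confidence set needs $\Omega(a^2)$.
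\end{abstract}

\section{Introduction}

A user holds a record $X=(S,U)$ whose first component is sensitive. The user passes it through a release protocol and publishes the result $Y$. The protocol should make $\I(X;Y)$ large, subject to
\begin{equation}\label{eq:priv}
\PP(Y=y|S=s)\le \e^{\eps}\,\PP(Y=y|S=s')\qquad\text{for all } y,s,s'.
\end{equation}
This relaxation of local differential privacy (LDP)~\cite{lts} protects $U$ only insofar as it reveals $S$. Its weakness is that \eqref{eq:priv} depends on the distribution $P$ of $X$, which is unknown.

Lopuha\"a-Zwakenberg and Goseling~\cite{lg} proposed Robust Local Differential Privacy (RLDP) as a remedy. From $n$ public records one builds a $(1-\alpha)$-confidence set for $P$, and one demands \eqref{eq:priv} throughout this set. They constructed several protocols for a $\chi^2$ confidence set and explored the influence of $n$ and $\alpha$ numerically. The underlying question remained open: how much utility can $n$ samples buy? An answer has to account for every protocol and for every way of turning data into a guarantee.

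We show that the answer is governed by one number, $\beta=\log(1/\alpha)/n$. A symbol of probability $\beta$ is missing from the sample with probability about $\alpha$, so a protocol must stay private when such a symbol is added. It turns out that this is essentially the only obstruction. For fixed $\eps$, symbols much more likely than $\beta$ can be released as if $P$ were known, and the others must be pooled into sets of probability about $\beta$. The size of the alphabet does not enter.

\subsection{Contributions}

Let $\I^*_n(P)$ be the best utility at $P$ of any method that, for every distribution, yields \eqref{eq:priv} with probability at least $1-\alpha$. For $b>0$ put
\begin{equation}\label{eq:psi}
\Psi(P,b)=\sum_{s,u}P_{s,u}\min\Big\{\log\frac1{P_{s,u}},\ \eps+\log\frac{P_s+b}{P_{s,u}+b}\Big\}.
\end{equation}
\begin{itemize}
\item For all $P$, $n$, $\eps$ and $\alpha\le1/20$ we prove (Theorems~\ref{thm:upper} and~\ref{thm:lower})
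\[
-10-2|\log\eps|-\log\Big(1+\frac{\log n}{\log(1/\alpha)}\Big)\ \le\ \I^*_n(P)-\Psi(P,\beta)\ \le\ 5 .
\]
The lower bound is attained for all $P$ at once by Block Reporting, which is computed by sorting the sample.
\item For $\log n\ll\log(1/\alpha)\ll n$ we determine $\I_n^*(P)$ up to $o(1)$, provided that symbols with probability between about $1/n$ and $\beta$ carry vanishing mass (Theorem~\ref{thm:exact}). For finely quantised continuous data the result is
\[
\I^*_n(P)=\log\frac{(\e^\eps-1)\,n}{\log(1/\alpha)}-\HH(S)+o(1),
\]
and no distribution with the same law of $S$ allows more (Corollary~\ref{cor:cap}).
\item For $\eps\le1$ and $|\mathcal U|$ large, coming within one nat of the optimum for known $P$ takes $\Theta(a\log(a/\alpha)/\eps^2)$ samples, where $a=|\mathcal X|$ (Theorem~\ref{thm:samples}).
\item For the $\chi^2$ set of~\cite{lg}, the optimal utility is $\Psi(P,B)\pm O(1+|\log\eps|)$, where $B\ge(a-1)/n$ is the radius (Theorem~\ref{thm:chi}). This set therefore needs $\Omega(a^2)$ samples. One protocol attains the bound at every $P$ in the set, which solves the robust utility problem of~\cite{lg} up to the same error.
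\end{itemize}

\subsection{Related work}

Condition \eqref{eq:priv} is an instance of pufferfish privacy~\cite{km}. For known $P$ it was studied in~\cite{lts} as a variant of the privacy funnel~\cite{msfm}. Optimal protocols for ordinary LDP are described in~\cite{kov}. The work closest to ours is~\cite{lg}, together with its extensions to R\'enyi divergence balls~\cite{lg24} and to expected distortion~\cite{gl}. Robustness over $\ell_1$-balls is analysed for average leakage measures in~\cite{wdcs,dwcs} and for pointwise maximal leakage in~\cite{gsos}. These papers start from a ball around the empirical distribution. To our knowledge, no bound on the utility under \eqref{eq:priv} was known that holds for all confidence sets. Ours also covers adversarially trained protocols~\cite{gap}, as soon as they guarantee \eqref{eq:priv} with confidence $1-\alpha$.

The idea of hiding a small mass from the sample goes back to Bahadur and Savage~\cite{bs}. McAllester and Stratos~\cite{ms} show with arguments of this kind that distribution-free lower confidence bounds on divergence and mutual information are $O(\log n)$. Gitiaux and Rangwala~\cite{gr} relate the certification of a fixed representation in total variation to its $\chi^2$-information, and~\cite{fare} certifies representations with few values. We bound the information that is actually released by an arbitrary learned protocol, at each distribution, and we match this bound. In data-driven optimisation it is known that confidence sets can be needlessly large~\cite{gupta}, and that relative entropy balls are optimal for a fixed alphabet and exponentially small $\alpha$~\cite{vmk}. Here the alphabet may be far larger than the sample.

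Our protocols use several known tools. Releasing a within-class quantile is a standard way to remove $S$~\cite{ffmsv,sy}, and cutting at order statistics gives Tukey's statistically equivalent blocks~\cite{tukey}. Dummy values for the other classes are used in Conditional Reporting~\cite{lg}, and local hashing is taken from~\cite{wblj}. Lemma~\ref{lem:load} adapts a bound on the missing mass~\cite{bbo}, and the lower bound in Theorem~\ref{thm:samples} uses a sparse mixture in the manner of Ingster~\cite{ingster}.

\subsection{Overview of paper}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:br} matches it with Block Reporting. Section~\ref{sec:exact} derives the exact asymptotics. Section~\ref{sec:samples} treats sample complexity and the $\chi^2$ set, and Section~\ref{sec:concl} concludes. Three proofs are deferred to the appendix.

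\section{Model and Preliminaries}\label{sec:model}

Let $\mathcal X=\mathcal S\times\mathcal U$ be finite, with $|\mathcal S|=a_1\ge2$, $\mathcal U=\{1,\dots,a_2\}$ and $a=a_1a_2$. We call the elements of $\mathcal S$ \emph{classes} and those of $\mathcal X$ \emph{symbols}. Let $\mathcal P$ be the set of distributions on $\mathcal X$ with $P_s>0$ for every class $s$. Logarithms are natural and $\log^+=\max\{\log,0\}$. Throughout,
\[
\eps>0,\qquad 0<\alpha\le\tfrac1{20},\qquad L=\log(1/\alpha),\qquad \beta=L/n .
\]

A protocol is a stochastic matrix $Q=(Q_{y|x})$ with a finite output set. Finiteness costs nothing, since quantising the output preserves privacy and loses arbitrarily little information. When $P$ is clear from the context we write
\[
Q_{y|s}=\sum_uP_{u|s}Q_{y|s,u},\qquad Q_y=\sum_sP_sQ_{y|s},\qquad m_{y,s}=\min_{s'\ne s}Q_{y|s'} .
\]

\begin{definition}
A protocol is \emph{private at $P$} if $Q_{y|s}\le\e^\eps m_{y,s}$ for all $y,s$. Following~\cite{lg}, it satisfies $(\eps,\mathcal F)$-RLDP if it is private at every $P\in\mathcal F$.
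\end{definition}

\begin{definition}
A \emph{learner} is a possibly randomised map from $\mathcal X^n$ to protocols. It is \emph{valid} if for every $P\in\mathcal P$, on $n$ independent samples from $P$, its output is private at $P$ with probability at least $1-\alpha$. We let $\I_n^*(P)$ be the supremum of all $t$ such that some valid learner, on samples from $P$, achieves $\I_P(X;Y)\ge t$ with probability at least $1/2$.
\end{definition}

A learner is valid exactly when its output satisfies $(\eps,\mathcal F)$-RLDP for some possibly randomised $(1-\alpha)$-confidence set $\mathcal F$. Indeed, one can take for $\mathcal F$ the distributions at which the output is private. The sample and the learned protocol are public. The supremum is taken after $P$ is fixed, so the learner may have $P$ built in, as long as it remains valid for all other distributions.

It is immediate from \eqref{eq:psi} that
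\begin{equation}\label{eq:scale}
\Psi(P,cb)\ge\Psi(P,b)-\log c\qquad\text{for } c\ge1 .
\end{equation}
We also need the following inequality.

\begin{lemma}\label{lem:m}
For every protocol and every $P\in\mathcal P$ one has $\EE[m_{Y,S}/Q_Y]\le1\le\EE[Q_{Y|S}/Q_Y]$.
\end{lemma}

\begin{proof}
The second inequality is Cauchy--Schwarz. For the first, fix a class $s_0$ and put $p=P_{s_0}$, $A_y=Q_{y|s_0}$ and $A'_y=\PP(Y=y|S\ne s_0)$. Then $m_{y,s_0}\le A'_y$, and $m_{y,s}\le A_y$ for $s\neq s_0$. Hence
\[
\sum_sP_sQ_{y|s}m_{y,s}\le A_yA'_y\le\big(pA_y+(1-p)A'_y\big)\big((1-p)A_y+pA'_y\big).
\]
The first factor on the right is $Q_y$, and the second sums to $1$ over $y$.
\end{proof}

\section{Hidden symbols: an upper bound}\label{sec:upper}

Adding mass $b$ to one symbol decreases the probability of any sample by a factor of at most $(1+b)^n$. A valid learner must therefore be prepared for most such additions. This alone does not bound the utility, because the few symbols for which it is unprepared could carry an unbounded amount of information. We handle them by adding infinitely many random symbols with geometrically decreasing masses.

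\begin{lemma}\label{lem:hidden}
Let $b>0$ and $0<\theta<1$, and run a valid learner on samples from $P$. Except with probability $\alpha+4\alpha(1+b)^n/\theta$, its output $Q$ is private at $P$ and there is a function $g\ge1$ with $\EE\log g(X)\le(1+\log\frac1\theta)\log\frac1{1-\theta}$ such that
\begin{equation}\label{eq:hidden}
P_sQ_{y|s}+\frac{b}{g(x)}\,Q_{y|x}\le\e^\eps(P_s+b)\,m_{y,s}
\end{equation}
for all $y$ and all $x=(s,u)$ with $P_x>0$.
\end{lemma}

\begin{proof}
For $Q$ private at $P$, let $g(x)$ be the least number in $[1,\infty)$ for which \eqref{eq:hidden} holds for all $y$. It exists because $P_sQ_{y|s}\le \e^\eps P_sm_{y,s}$, and $m_{y,s}>0$ whenever $P_xQ_{y|x}>0$.

Independently of the sample and the learner, draw $X_i=(S_i,U_i)$, $i\ge1$, independently from $P$, and draw a uniformly random subset $J\subset\mathcal S$. Put $\omega_i=(1-\theta)\theta^{i-1}$, and let $P'$ be the normalisation of
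\[
P+b\sum_{i:\,S_i\in J}\omega_i\delta_{X_i}.
\]
Since $P\le(1+b)P'$, validity at $P'$ shows that the protocol learned on samples from $P$ fails to be private at $P'$ with probability at most $\alpha(1+b)^n$.

Fix $Q$ private at $P$ and fix the $X_i$. Suppose that $g(X_i)>1/\omega_i$ for some $i$, and write $s=S_i$. By the definition of $g$ there are $y$ and $s'\ne s$ with
\[
\frac{P_sQ_{y|s}+b\,\omega_iQ_{y|X_i}}{P_s+b}>\e^\eps Q_{y|s'}.
\]
With probability $1/4$ we have $s\in J$ and $s'\notin J$. In that case $\PP_{P'}(Y=y|S=s)$ is at least the left side, while $\PP_{P'}(Y=y|S=s')=Q_{y|s'}$. So $Q$ is not private at $P'$.

Put $p_i=\PP(g(X)>1/\omega_i)$ and $p(Q)=1-\prod_i(1-p_i)$. We have shown that the expectation of $p(Q)$ over the event that $Q$ is private at $P$ is at most $4\alpha(1+b)^n$. By Markov's inequality, outside the stated probability $Q$ is private at $P$ and $p(Q)\le\theta$. The latter gives $\sum_ip_i\le\log\frac1{1-\theta}$. If exactly $j$ indices $i$ satisfy $g(x)>1/\omega_i$, then $g(x)\le1/\omega_{j+1}$. Therefore
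\[
\EE\log g(X)\le\log\frac1{1-\theta}+\Big(\log\frac1\theta\Big)\sum_ip_i ,
\]
and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $P\in\mathcal P$ one has $\I_n^*(P)\le\Psi(P,\beta)+5$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hidden} with $b=\beta/30$ and $\theta=1/2$. The exceptional probability is at most $\alpha+8\alpha^{29/30}<1/2$, and $\EE\log g\le1.18$. Inserting $P_xQ_{y|x}\le P_sQ_{y|s}$ in \eqref{eq:hidden} gives
\[
Q_{y|x}\le g(x)\,\e^\eps\,\frac{P_s+b}{P_x+b}\,m_{y,s}.
\]
We also have $Q_{y|x}\le Q_y/P_x$. Hence
\[
\I_P(X;Y)=\EE\log\frac{Q_{Y|X}}{Q_Y}\le\Psi(P,b)+\EE\log g(X)+\EE\log^+\frac{m_{Y,S}}{Q_Y}.
\]
The last term is at most $1/\e$, by Lemma~\ref{lem:m} and $\log^+z\le z/\e$. Finally, $\Psi(P,b)\le\Psi(P,\beta)+\log30$ by \eqref{eq:scale}.
\end{proof}

In particular $\I_n^*(P)\le\eps+\log(1+n/L)+5$ for all $P$. By the converse of rate-distortion theory this limits every distortion measure as well. For example, let $U$ consist of $d$ fair bits that are independent of $S$, so that publishing $U$ would be harmless. For fixed $\eps$, a valid learner still needs $\e^{\Omega(d)}$ samples before $60\%$ of the bits can be recovered on average.

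\section{Block reporting}\label{sec:br}

The \emph{key} of a record $(s,u)$ is $u+\xi$, where $\xi$ is uniform on $[0,1)$ and is drawn afresh for each record. Keys have a continuous distribution, whatever $P$ is. A \emph{block system} specifies, for each class $s$, a partition of $\mathbb R$ into finitely many intervals, called blocks, and a positive probability vector $(q_{v|s})_v$ on these blocks. Let $V$ be the block of class $S$ that contains the key of $X$, and put $p_{v|s}=\PP(V=v|S=s)$. The system is \emph{$(\gamma,w)$-accurate at $P$} if
\[
\e^{-\gamma}\le p_{v|s}/q_{v|s}\le\e^{\gamma}\qquad\text{and}\qquad P_s\,p_{v|s}\le w/2\qquad\text{for all } s,v .
\]

Block Reporting (BR) publishes $V$ among dummy blocks for the other classes. Any privacy budget above $1$ is spent on local hashing. Put
\[
\eps_1=\min\{\eps,1\},\qquad\eps_2=\eps-\eps_1,\qquad k=\lceil\e^{\eps_2}/(1+\eps_2)\rceil .
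\]
Generalised Randomised Response $\operatorname{GRR}^{\eps_2}$ on $\{1,\dots,k\}$ returns its input with probability $\e^{\eps_2}/(\e^{\eps_2}+k-1)$, and each other value with probability $1/(\e^{\eps_2}+k-1)$. We fix a distribution on maps $h\colon\mathcal X\to\{1,\dots,k\}$ under which any two symbols collide with probability at most $1/k$.

\begin{algorithm}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A block system; a record $x=(s,u)$}
\Output{$Y=(Z,h,Y')$, where $Z=(Z_{s'})_{s'\in\mathcal S}$}
Let $Z_s$ be the block of class $s$ that contains the key of $x$\;
For each $s'\ne s$, draw $Z_{s'}$ independently from $q_{\bullet|s'}$\;
Draw $h$ and let $Y'\leftarrow\operatorname{GRR}^{\eps_2}(h(x))$\;
\caption{Block Reporting (BR)}
\end{algorithm}

\begin{proposition}\label{prop:br}
Suppose that a block system is $(\gamma,w)$-accurate at $P$.
\begin{enumerate}
\item For every $s$ one has $P_s\HH(U|V,S=s)\le\sum_uP_{s,u}\log(1+w/P_{s,u})$.
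\item If $\gamma=\eps_1/2$, then BR is private at $P$ and $\I_P(X;Y)\ge\Psi(P,w)-\log^+\eps-4.6$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $x=(s,u)$ let $\mathcal B_x=\{v:\PP(V=v|X=x)>0\}$. All but at most two of these blocks lie inside $[u,u+1]$, so
\begin{equation}\label{eq:cover}
\sum_{v\in\mathcal B_x}P_s\,p_{v|s}\le P_x+w .
\end{equation}
Given $X=x$, the mean of $1/\PP(U=u|V,S=s)$ equals $\sum_{v\in\mathcal B_x}P_sp_{v|s}/P_x$. Jensen's inequality now gives part 1.

For part 2, note that
\begin{equation}\label{eq:lik}
\PP(Z=z|S=s)=\frac{p_{z_s|s}}{q_{z_s|s}}\prod_{s'}q_{z_{s'}|s'} .
\end{equation}
This varies with $s$ by a factor of at most $\e^{\eps_1}$. Given $(X,Z,h)$, every value of $Y'$ has probability between $1$ and $\e^{\eps_2}$ times a constant. As $h$ is independent of $(X,Z)$, BR is private at $P$.

GRR errs with probability at most $(k-1)\e^{-\eps_2}\le1/(1+\eps_2)$. Fano's inequality therefore gives $\HH(h(X)|Y')\le1+\log2$, and so
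\[
\I(X;Y)\ge\I(X;Z,h,h(X))-1-\log2 .
\]
Write $r_{z|x}=\PP(Z=z|X=x)$ and $\rho_x=\PP(Z_s\in\mathcal B_x)$. Applying Jensen's inequality for each value of $X$, we find
\[
\I(X;Z,h,h(X))=-\EE\log\frac{\sum_{x'}P_{x'}\,r_{Z|x'}\,\mathbf 1\{h(x')=h(X)\}}{r_{Z|X}}\ge-\EE\log\Big(P_X+\frac{\rho_X}k\Big).
\]
The right side is at least $\EE\min\{\log(1/P_X),\log(k/\rho_X)\}-\log2$. Since $\PP(Z_s=v)$ is a mixture of $p_{v|s}$ and $q_{v|s}$, it follows from \eqref{eq:cover} that
\[
\rho_x\le\min\Big\{1,\ \e^{1/2}\,\frac{P_x+w}{P_s}\Big\}\le2\e^{1/2}\,\frac{P_x+w}{P_s+w}.
\]
Moreover $\log k\ge\eps-1-\log^+\eps$. The constants add up to $2.5+3\log2<4.6$.
\end{proof}

We learn a block system by sorting. Fix an integer $T\ge2$. The keys of the $n_s$ sampled records of class $s$ cut $\mathbb R$ into $n_s+1$ gaps. If $n_s+1<2T$, the class gets a single block. Otherwise we form blocks of $T$ consecutive gaps, and the last block absorbs the remainder. A block of $t$ gaps gets $q_{v|s}=t/(n_s+1)$. In all cases $t<2T$.

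\begin{lemma}\label{lem:sort}
Let $0<\gamma\le1/2$. For every $P$, this system is $(\gamma,14T/n)$-accurate at $P$, except with probability $(5n/T)\,\e^{-2T\gamma^2/5}$.
\end{lemma}

\begin{proof}
Condition on the classes of the sampled records. A class with one block has $p=q=1$. The other classes have at most $2n/T$ blocks in total. Consider one of these blocks, with $t$ gaps, and put $N=n_s+1$. Since keys are continuous, $p_{v|s}$ has the $\mathrm{Beta}(t,N-t)$ distribution~\cite{tukey}.

Write $p_{v|s}=A/(A+A')$ with independent Gamma variables of shapes $t$ and $N-t$. This ratio is independent of $A+A'$, so $Np_{v|s}=\EE[A\,|\,p_{v|s}]$. By Jensen's inequality, $\EE\,\e^{\lambda Np_{v|s}}\le(1-\lambda)^{-t}$ for all $\lambda<1$. Chernoff's bound then shows that $\pm\log(p_{v|s}/q_{v|s})>\gamma$ has probability at most
\[
\exp\big(-t(\e^{\pm\gamma}-1\mp\gamma)\big)\le\e^{-2T\gamma^2/5}.
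\]
So the first accuracy condition fails with probability at most $(4n/T)\e^{-2T\gamma^2/5}$.

The second condition is trivial for classes with $nP_s\le7T$. There are at most $n/(7T)$ other classes. By Chernoff's bound, each of them has $n_s\ge nP_s/2$ except with probability $\e^{-7T/8}$. In that case $P_sp_{v|s}\le\e^{1/2}\cdot4T/n\le7T/n$.
\end{proof}

\begin{theorem}\label{thm:lower}
BR with $T=\lceil10\,\eps_1^{-2}\log(n/\alpha)\rceil$ is a valid learner. For every $P\in\mathcal P$, with probability at least $1-\alpha$ it achieves
\[
\I_P(X;Y)\ge\Psi(P,\beta)-10-2|\log\eps|-\log\Big(1+\frac{\log n}L\Big).
\]
\end{theorem}

\begin{proof}
For $\gamma=\eps_1/2$ the exceptional probability in Lemma~\ref{lem:sort} is at most $5\alpha/T\le\alpha$. Furthermore $14T/n\le145\,\eps_1^{-2}(1+L^{-1}\log n)\beta$. Now apply Proposition~\ref{prop:br} and \eqref{eq:scale}.
\end{proof}

\section{The exact tradeoff}\label{sec:exact}

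In this section $\mathcal S$ and $\eps$ are fixed and $n\to\infty$, while $\alpha$, $\mathcal U$ and $P$ may depend on $n$. Let $D=\mathbf 1\{P_X<\beta\}$ indicate that the user's symbol is rare. We use three assumptions.
\begin{enumerate}
\item[(A1)] $L/\log n\to\infty$ and $L/n\to0$.
\item[(A2)] The law of $(S,D)$ tends to a distribution $\pi$ with $\pi_s>0$ for all $s$.
\item[(A3)] For every $K\ge1$ one has $\PP\big(1/(Kn)\le P_X\le K\beta\big)\to0$.
\end{enumerate}
Assumption (A3) asks that $\log P_X$ avoids one interval of length $\log(K^2L)$. Under (A1) it holds for every fixed $P$, and whenever $\max_xP_x=o(1/n)$. By the central limit theorem, it also holds if $U$ has $d$ coordinates that are i.i.d.\ given $S$, with fixed laws that are not uniform on their supports, and $\log L=o(\sqrt d)$.

The constant term of $\I_n^*(P)$ comes from a problem with only $2a_1$ inputs. Let $W$ be a protocol on $\mathcal S\times\{0,1\}$, with $W_{y|s}$ and $W_y$ computed from $\pi$. Define its \emph{slack} and its \emph{value} by
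\begin{align*}
\sigma_{y,s}&=\e^\eps\min_{s'\ne s}W_{y|s'}-W_{y|s},\\
F_{\eps,\pi}(W)&=\sum_{y,s}\Big[\pi_{s,0}W_{y|s,0}\log\frac{\pi_{s,0}W_{y|s,0}}{W_y}+\pi_{s,1}W_{y|s,1}\log\frac{\pi_s\sigma_{y,s}}{W_y}\Big],
\end{align*}
where terms with coefficient zero are omitted. Let $G_\eps(\pi)$ be the supremum of $F_{\eps,\pi}(W)$ over all $W$ with nonnegative slack. Finally, let
\[
\HH_\beta(P)=\sum_xP_x\log\frac1{\max\{P_x,\beta\}} .
\]

\begin{theorem}\label{thm:exact}
Under (A1)--(A3) one has $\I_n^*(P)=\HH_\beta(P)+G_\eps(\pi)+o(1)$.
\end{theorem}

If no symbols are rare, then $F=-\HH(S|Y)$. For fixed $P$ the limit is thus $\HH(U|S)$ plus the optimal LDP utility for $S$ alone. The opposite extreme gives the capacity of RLDP.

\begin{corollary}\label{cor:cap}
Assume (A1) and fix the law of $S$. Every sequence of distributions $P$ satisfies
\[
\I_n^*(P)\le\log\frac{(\e^\eps-1)\,n}{\log(1/\alpha)}-\HH(S)+o(1),
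\]
with equality if $\max_xP_x=o(1/n)$.
\end{corollary}

We need some regularity of $G$, which is proved in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:reg}
For $\eps>0$ and $\min_s\pi_s>0$, the function $G_\eps(\pi)$ is finite and upper semicontinuous in $(\eps,\pi)$. The supremum does not change if $W$ is required to have $2a_1+1$ outputs, positive entries and positive slack.
\end{lemma}

\subsection{Upper bound}

\begin{proof}[Proof of ``$\le$'' in Theorem~\ref{thm:exact}]
Apply Lemma~\ref{lem:hidden} with $\theta=1/L$ and $b=(L-2\log L)/n$. The exceptional probability is at most $\alpha+4/L=o(1)$. Also $\EE\log g=o(1)$ and $b/\beta\to1$.

Let $W$ be the protocol from $(S,D)$ to $Y$ that is induced by $P$ and $Q$. Let $\sigma'\geq0$ be its slack for the law $P_{S,D}$ and the parameter $\eps'=\eps+\log(1+b/\min_sP_s)$. For $x=(s,u)$ in the support of $P$ we have
\[
\frac{Q_{y|x}}{Q_y}\le\frac{\PP(S=s,D=0|Y=y)}{P_x}\quad\text{if }D(x)=0,\qquad
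\frac{Q_{y|x}}{Q_y}\le\frac{g(x)}b\cdot\frac{P_s\sigma'_{y,s}}{W_y}\quad\text{if }D(x)=1 .
\]
The first bound is Bayes' rule, and the second is \eqref{eq:hidden}. Taking logarithms and expectations gives
\begin{equation}\label{eq:conv}
\I_P(X;Y)\le\EE\Big[(1-D)\log\frac1{P_X}+D\log\frac1\beta\Big]+G_{\eps'}(P_{S,D})+o(1).
\end{equation}
The first term is $\HH_\beta(P)$. Since $\eps'\to\eps$, Lemma~\ref{lem:reg} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
If $\pi_{s,0}=0$ for all $s$, then Jensen's inequality and Lemma~\ref{lem:m} give
\[
F_{\eps,\pi}(W)=-\HH(S)+\EE\log\frac{\sigma_{Y,S}}{W_Y}\le-\HH(S)+\log(\e^\eps-1),
\]
with equality for constant $W$. The derivation of \eqref{eq:conv} applies to any function $D\colon\mathcal X\to\{0,1\}$. Taking $D\equiv1$ proves the inequality. The case of equality follows from Theorem~\ref{thm:exact}, whose proof we now complete.
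\end{proof}

\subsection{Hashed block reporting}

The probability of a block fluctuates in both directions, and guarding against this wastes a constant factor in resolution. We therefore pool the unseen symbols by a random hash. Unless the sample has many repeated symbols, the probability of a hash cell is hardly below its mean and at most about $\beta$ above it. This one-sided error is exactly what \eqref{eq:hidden} forces on every learner.

Hashed Block Reporting (HBR) has parameters $0<\tau\le1/2$ and $0<\eta<1/4$, and it knows nothing about $P$. Put $n_1=(1-2\eta)n$ and $n_2=\lfloor\eta n\rfloor$. The learner proceeds as follows.
\begin{enumerate}
\item Draw $N\sim\mathrm{Poisson}(n_1)$. The first $N$ records form batch 1, and the last $n_2$ form batch 2. Set $\hat D(x)=1$ if $x$ does not occur in batch 1, and $\hat D(x)=0$ otherwise.
\item Let $\hat\pi$ be the empirical law of $(S,\hat D)$ in batch 2. Treating the pairs $(s,d)$ as classes, sort batch 2 into a block system with $T=\lceil5L/\eta^2\rceil$.
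\item Choose $W$ to maximise $F_{\eps,\hat\pi}$ among protocols with $2a_1+1$ outputs whose entries and slacks are all at least $\tau$. Put
\[
M_{y,s}=\Big\lfloor\frac{(1-\tau)\,\hat\pi_s\,\sigma_{y,s}}{\beta\,W_{y|s,1}}\Big\rfloor .
\]
\item For each $M$, draw a uniformly random map $h_M\colon\mathcal U\to\{1,\dots,M\}$, independently of the data.
\item \emph{Abort}, that is, output a constant protocol, if $N>n-n_2$, if more than $\eta^3n$ symbols occur at least twice in batch 1, if some $\hat\pi_s<\tau$, or if no $W$ qualifies. Otherwise output Protocol~\ref{alg:hbr}.
\end{enumerate}

\begin{algorithm}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{The learned objects above; a record $x=(s,u)$}
\Output{$Y=(Y_0,Z)$, where $Z=(Z_{s',d'})_{s'\in\mathcal S,\,d'\in\{0,1\}}$}
Let $d\leftarrow\hat D(x)$ and draw $Y_0=y$ from $W_{\bullet|s,d}$\;
For each $s'$, draw $Z_{s',0}$ from $q_{\bullet|s',0}$ and $Z_{s',1}$ uniformly from $\{1,\dots,M_{y,s'}\}$, independently\;
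\eIf{$d=0$}{replace $Z_{s,0}$ by the block of class $(s,0)$ that contains the key of $x$\;}{replace $Z_{s,1}$ by $h_{M_{y,s}}(u)$\;}
\caption{Hashed Block Reporting (HBR)\label{alg:hbr}}
\end{algorithm}

In the analysis we draw batch 1 from an unlimited supply that is independent of batch 2. This changes nothing, because the learner aborts when $N>n-n_2$. The counts of the symbols in batch 1 are then independent Poisson variables with means $t_x=n_1P_x$. For large $n$, every $M_{y,s}$ satisfies
\begin{equation}\label{eq:M}
\tau^2/4\le\beta M\le\e^\eps/\tau .
\end{equation}
Let $\tilde\pi$ be the true law of $(S,\hat D(X))$ given batch 1, and let $\Phi$ be the expected number of symbols that occur at least twice in batch 1. The \emph{load} of a hash cell is
\[
\ell_{s,M,j}=\sum_uP_{s,u}\,\mathbf 1\{\hat D(s,u)=1,\ h_M(u)=j\}.
\]
Its mean is $\EE[\tilde\pi_{s,1}]/M$.

\begin{lemma}\label{lem:load}
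For $\ell=\ell_{s,M,j}$ and all $z,\lambda>0$ one has
\[
\PP\big(n_1(\ell-\EE\ell)\ge z\big)\le\e^{-z+\Phi/M},\qquad
\PP\big(n_1(\ell-\EE\ell)\le-z\big)\le\e^{-\lambda z+\lambda^2\Phi/M}.
\]
\end{lemma}

\begin{proof}
The variable $n_1\ell$ is a sum of independent terms, one for each symbol $x$ of class $s$. The term for $x$ equals $t_x$ with probability $\e^{-t_x}/M$, and $0$ otherwise. So for every real $\zeta$,
\[
\log\EE\,\e^{\zeta n_1(\ell-\EE\ell)}\le\frac1M\sum_x\e^{-t_x}\big(\e^{\zeta t_x}-1-\zeta t_x\big).
\]
For $\zeta=1$, the summand is exactly the probability that $x$ occurs at least twice. For $\zeta=-\lambda$, it is at most $\lambda^2\e^{-t_x}t_x^2/2$, which is $\lambda^2$ times the probability that $x$ occurs exactly twice. Markov's inequality gives both bounds.
\end{proof}

\begin{theorem}\label{thm:hbrpriv}
Assume (A1). For every $\tau$ there is an $\eta$, depending only on $\tau$, $\eps$ and $a_1$, such that for all large $n$ HBR is valid on every alphabet $\mathcal U$.
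\end{theorem}

\begin{proof}
Let $P\in\mathcal P$ be arbitrary. Constants in $O(\cdot)$ depend only on $\tau$, $\eps$ and $a_1$, and all estimates are uniform in $P$ and $\mathcal U$. By (A1) we have $\e^{-cn}=o(\alpha)$ and $n^2\e^{-(1+c)L}=o(\alpha)$ for every $c>0$.

If $\Phi>2\eta^3n$, then by Chernoff's bound the learner aborts except with probability $\e^{-\Phi/8}=o(\alpha)$. So assume $\Phi\le2\eta^3n$. For $M$ in the range \eqref{eq:M} this gives $\Phi/M=O(\eta^3L)$. For small $\eta$, each of the following statements fails with probability $o(\alpha)$.
\begin{itemize}
\item For all $s,d$ one has $|\hat\pi_{s,d}-\tilde\pi_{s,d}|\le\eta$ and $|\tilde\pi_{s,1}-\EE\tilde\pi_{s,1}|\le\eta$. This follows from Hoeffding's inequality, and from Lemma~\ref{lem:load} with $M=\lambda=1$ and $z=\eta n_1$.
\item The block system is $(\eta,14T/n_2)$-accurate on the classes $(s,d)$ of positive probability. This is Lemma~\ref{lem:sort}, applied conditionally on batch 1.
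\item For all $O(n^2)$ triples $(s,M,j)$ with $M$ in the range \eqref{eq:M}, one has $-\eta L\le n_1(\ell-\EE\ell)\le(1+2\eta)L$. By Lemma~\ref{lem:load} with $\lambda=3/\eta$, each of these inequalities fails with probability at most $\e^{-(1+\eta)L}$.
\end{itemize}
Suppose that all three hold and that the learner does not abort. Then
\[
\hat\pi_{s,1}-O(\eta)\le M\ell_{s,M,j}\le\hat\pi_{s,1}+M\beta+O(\eta).
\]
As in \eqref{eq:lik}, $\PP(Y_0=y,Z=z|S=s)$ is a factor that does not depend on $s$, multiplied by
\[
\frac1{P_s}\Big[\tilde\pi_{s,0}W_{y|s,0}\,\frac{p_{z_{s,0}|s,0}}{q_{z_{s,0}|s,0}}+W_{y|s,1}\,M_{y,s}\,\ell_{s,M_{y,s},z_{s,1}}\Big].
\]
By the choice of $M_{y,s}$, this lies between $W_{y|s}-O(\eta)$ and $W_{y|s}+(1-\tau)\sigma_{y,s}+O(\eta)$, where $W_{y|s}$ is computed from $\hat\pi$. For $s'\ne s$ we have
\[
W_{y|s}+(1-\tau)\sigma_{y,s}\le\e^\eps W_{y|s'}-\tau^2 .
\]
Hence the protocol is private at $P$ once $\eta$ is small enough.
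\end{proof}

The next theorem completes the proof of Theorem~\ref{thm:exact}. It is proved in Appendix~\ref{app:uti}.

\begin{theorem}\label{thm:hbruti}
Assume (A1)--(A3) and let $\delta>0$. For all small enough $\tau$ and every fixed $\eta$, with probability tending to $1$, HBR achieves $\I_P(X;Y)\ge\HH_\beta(P)+G_\eps(\pi)-\delta$.
\end{theorem}

\section{Sample complexity and the $\chi^2$ set}\label{sec:samples}

Let $\I^*_\infty(P)$ be the supremum of $\I_P(X;Y)$ over protocols that are private at $P$. Suppose $\eps\le1$. For such a protocol and fixed $y$, the ratios $Q_{y|s}/Q_y$ have mean $1$ under the law of $S$, and they lie in an interval of length at most $\e-1$. Their variance is therefore below $3/4$. Since relative entropy is at most $\chi^2$-divergence, $\I(S;Y)\le3/4$, and so
\begin{equation}\label{eq:known}
\I_P(X;Y)\le\HH(U|S)-\HH(U|S,Y)+3/4 .
\end{equation}

\begin{theorem}\label{thm:samples}
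Let $\eps\le1$, and let $a_2$ exceed a suitable universal constant. Let $n^*$ be the least $n$ for which some valid learner achieves, for every $P\in\mathcal P$, utility at least $\I^*_\infty(P)-1$ with probability at least $1/2$. Then
\[
n^*=\Theta\Big(\frac{a\log(a/\alpha)}{\eps^2}\Big),
\]
with universal constants. The lower bound holds even if utility is required only at the uniform distribution.
\end{theorem}

\begin{proof}
For the upper bound use BR with $T=\lceil10\eps^{-2}\log(280a/\alpha)\rceil$ and $n=56aT$. By Lemma~\ref{lem:sort}, the block system is $(\eps/2,1/(4a))$-accurate with probability at least $1-\alpha$. Proposition~\ref{prop:br} then gives privacy and $\HH(U|S,V)\le1/4$. By \eqref{eq:known},
\[
\I_P(X;Y)\ge\HH(U|S)-1/4\ge\I^*_\infty(P)-1 .
\]
The lower bound is proved in Appendix~\ref{app:samples}.
\end{proof}

We compare this with the confidence set of~\cite{lg}, which is
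\[
\mathcal F=\Big\{P\in\mathcal P:\ \sum_x\frac{(\hat P_x-P_x)^2}{P_x}\le B\Big\}.
\]
There $\hat P$ is the empirical distribution, and $nB$ is the $(1-\alpha)$-quantile of the $\chi^2$ distribution with $a-1$ degrees of freedom. In particular $B\ge(a-1)/n$.

\begin{theorem}\label{thm:chi}
Let $\hat P$ and $B>0$ be arbitrary.
\begin{enumerate}
\item Every $(\eps,\mathcal F)$-RLDP protocol satisfies $\I_P(X;Y)\le\Psi(P,B)+3$ for all $P\in\mathcal F$.
\item There is a block system for which BR satisfies $(\eps,\mathcal F)$-RLDP and $\I_P(X;Y)\ge\Psi(P,B)-10-2|\log\eps|$ for all $P\in\mathcal F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P\in\mathcal F$. For any event $A$ that is determined by a record and its key, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
(\hat P(A)-P(A))^2\le B\,P(A).
\end{equation}

For part 1, let $\hat Q_{y|s}$ and $\hat m_{y,s}$ be computed from $\hat P$, with $\hat Q_{y|s}=Q_{y|s}$ if $\hat P_s=0$. Fix $x=(s,u)$. The distribution $P'=(\hat P+B\delta_x)/(1+B)$ satisfies $\sum_{x'}\hat P_{x'}^2/P'_{x'}\le1+B$. By convexity, $(1-t)P'+tP\in\mathcal F$ for $0<t\le1$. Privacy for $t\downarrow0$ and for $t=1$ gives, respectively,
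\[
B\,Q_{y|x}\le\e^\eps(\hat P_s+B)\,\hat m_{y,s},\qquad P_xQ_{y|x}\le\e^\eps P_s\,m_{y,s}.
\]
By \eqref{eq:cs} we have $\hat P_s+B\le\frac32(P_s+B)$. Fix two classes $s_1\neq s_2$, and let $R_y$ be the average of $Q_y$, $Q_{y|s_1}$, $Q_{y|s_2}$, $\hat Q_{y|s_1}$ and $\hat Q_{y|s_2}$. Then $R$ is a distribution, and both $Q_y$ and $m_{y,s}+\hat m_{y,s}$ are at most $5R_y$. Adding the two inequalities, and using $Q_{y|x}\le Q_y/P_x$, we get
\[
\frac{Q_{y|x}}{R_y}\le\frac{15}2\min\Big\{\frac1{P_x},\ \e^\eps\frac{P_s+B}{P_x+B}\Big\}.
\]
Part 1 follows because $\I_P(X;Y)\le\EE\log(Q_{Y|X}/R_Y)$.

For part 2, put $\kappa=16B/\eps_1^2$. Cut class $s$ into $\max\{1,\lfloor\hat P_s/\kappa\rfloor\}$ blocks of equal $\hat P$-probability, and let $q_{\bullet|s}$ be uniform. The event $A=\{S=s,V=v\}$ has $\hat P(A)<2\kappa$, so \eqref{eq:cs} gives $P(A)\le(\sqrt{2\kappa}+\sqrt B)^2\le3\kappa$. If the class has several blocks, then $\hat P(A)\ge\kappa$ and
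\[
\Big|\log\frac{P(A)}{\hat P(A)}\Big|\le\frac{|P(A)-\hat P(A)|}{\sqrt{P(A)\hat P(A)}}\le\sqrt{\frac B\kappa}=\frac{\eps_1}4 .
\]
The same bound holds for the event $\{S=s\}$. So the system is $(\eps_1/2,\,96B/\eps_1^2)$-accurate at every $P\in\mathcal F$. Now apply Proposition~\ref{prop:br} and \eqref{eq:scale}.
\end{proof}

The protocol in part 2 does not depend on $P$. It therefore maximises the robust utility $\inf_{P\in\mathcal F}\I_P(X;Y)$ to within $13+2|\log\eps|$ nats, and it requires no vertex enumeration.

Part 1 shows what the $\chi^2$ set costs: the scale $\beta=L/n$ is replaced by $B\ge(a-1)/n$. If $P$ is uniform and lies in $\mathcal F$, then no $(\eps,\mathcal F)$-RLDP protocol exceeds $3+\eps+\log(1+1/(a_1B))$, whereas $\I_\infty^*(P)\ge\log a_2$. In the setting of Theorem~\ref{thm:samples}, the $\chi^2$ set thus needs $\Omega(a^2)$ samples, whichever protocol is used.

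\section{Conclusion and future work}\label{sec:concl}

We have determined how the utility of RLDP depends on the amount of public data. For fixed $\eps$ and $\mathcal S$, it is essentially the entropy of $X$ with all probabilities rounded up to $\log(1/\alpha)/n$. On moderate alphabets, a nearly linear number of samples and a sort suffice to approach the optimum for known $P$. For high-dimensional data, each further bit of utility requires about twice as many samples, whatever model or training method is used.

Some gaps remain. Theorem~\ref{thm:exact} does not cover fixed or polynomially small $\alpha$, nor distributions with substantial mass in the window excluded by (A3). In those cases we have only Theorems~\ref{thm:upper} and~\ref{thm:lower}. Their constants are not optimised, they are too large to rank protocols on small alphabets, and for fixed $\alpha$ they leave a gap of order $\log\log n$. It would also be useful to know which structural assumptions on $P$ remove the logarithmic ceiling, since Theorem~\ref{thm:upper} shows that some assumption is needed.

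\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

Every term of $F$ has the form $A\log(A'/W_y)$, with
\[
0\le A\le W_y,\qquad 0\le A'\le\e^\eps W_y/\min_s\pi_s .
\]
The coefficients $A$ sum to $1$, so $G<\infty$. The constant protocol shows that $G>-\infty$.

Write $F(W)=\sum_y\mu(c_y)$, where $c_y=(W_{y|s,d})_{s,d}\in\mathbb R^{2a_1}$. Both $\mu$ and the slack are positively homogeneous in $c_y$. Suppose that $F(W)$ is finite. By Carath\'eodory's theorem for cones, $\sum_y(c_y,\mu(c_y))$ is a nonnegative combination of at most $2a_1+1$ of its summands. The corresponding rescaled vectors form a protocol with the same value and with nonnegative slack. So $2a_1+1$ outputs suffice.

Let $(\eps_i,\pi_i)\to(\eps,\pi)$, and choose protocols with $2a_1+1$ outputs that are within $1/i$ of optimal. Every subsequence has a further subsequence along which they converge to a protocol $W$, and $W$ has nonnegative slack. A term with $A>0$ in the limit converges in $[-\infty,\infty)$. A term with $A=0$ in the limit has limit superior at most $0$, because $A'/W_y$ is bounded above. This proves upper semicontinuity.

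Finally, let $W$ have $2a_1+1$ outputs, nonnegative slack and finite value. Mix it with the uniform output distribution, giving the latter weight $t$. All entries and slacks are then at least a positive constant times $t$. As $t\downarrow0$, the terms with $A>0$ at $t=0$ converge to their values at $W$. The other terms are $O(t\log(1/t))$. So the value tends to $F(W)$. \qed

\subsection{Proof of Theorem~\ref{thm:hbruti}}\label{app:uti}

In this proof $o(1)$ denotes a quantity that tends to $0$ in probability. By Lemma~\ref{lem:reg} there is a $W^*$ with $2a_1+1$ outputs, positive entries, positive slack, and $F_{\eps,\pi}(W^*)\ge G_\eps(\pi)-\delta/3$. Let $\tau$ be smaller than all these entries and slacks and all $\pi_s$, and such that $\log(1-\tau)\ge-\delta/3$.

We first show that the learner rarely aborts. A symbol with $P_x<1/(Kn)$ occurs in batch 1 with probability at most $1/K$. A symbol with $P_x>K\beta$ is missing with probability at most $\e^{-n_1\beta}\to0$. So (A3) gives $\PP(\hat D(X)\ne D)\to0$, and hence $\tilde\pi$ and $\hat\pi$ tend to $\pi$ in probability. Assumption (A3) also gives
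\[
\frac\Phi n\le\frac1n\sum_x\min\{1,(nP_x)^2\}=\EE\min\Big\{\frac1{nP_X},\,nP_X\Big\}\to0 .
\]
Furthermore $\PP(N>n-n_2)\to0$. Thus, with probability tending to $1$, $W^*$ qualifies in step 3 and the learner does not abort. The chosen $W$ then satisfies
\begin{equation}\label{eq:W}
F_{\eps,\hat\pi}(W)\ge F_{\eps,\hat\pi}(W^*)\ge G_\eps(\pi)-\delta/3-o(1).
\end{equation}

By the chain rule,
\[
\I(X;Y)\ge\I(S,\hat D;Y_0)+\I(X;Z\,|\,S,\hat D,Y_0).
\]
Given $(S,\hat D)$, the variable $Y_0$ is independent of $X$. We bound the contributions of $\hat D=0$ and $\hat D=1$ to the last term separately.

\emph{Seen symbols.} Put $w=14T/n_2$, so that $w\le K_0\beta$ for a constant $K_0$. By Lemma~\ref{lem:sort} and part 1 of Proposition~\ref{prop:br}, with probability tending to $1$ the contribution is at least
\[
\sum_s\tilde\pi_{s,0}\log\tilde\pi_{s,0}+\sum_{x:\,\hat D(x)=0}P_x\log\frac1{P_x+w}.
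\]
We replace $P_x+w$ by $\max\{P_x,\beta\}$. The error is bounded by a nonnegative variable whose mean is at most
\[
\EE\Big[\min\{1,nP_X\}\log\Big(1+\frac{K_0\beta}{\max\{P_X,\beta\}}\Big)\Big].
\]
This tends to $0$ by (A3).

\emph{Unseen symbols.} Fix $y$ and $s$ with $\tilde\pi_{s,1}>0$. Put $M=M_{y,s}$ and $\Delta=M\sum_j\ell_{s,M,j}^2-\tilde\pi_{s,1}^2\ge0$. Entropy is at least collision entropy, and $\log(1+z)\le\sqrt z$. Hence
\[
\tilde\pi_{s,1}\HH\big(h_M(U)\,\big|\,S=s,\hat D=1\big)\ge\tilde\pi_{s,1}\log M-\sqrt\Delta .
\]
Given the data, the mean of $\Delta$ over $h_M$ is at most $M\sum_{x:\hat D(x)=1}P_x^2$. The latter sum has mean $\sum_xP_x^2\e^{-t_x}\le1/n_1$. By \eqref{eq:M}, $\Delta$ has mean $O(1/L)$ on the event that the learner does not abort. So the contribution is at least
\[
\sum_{y,s}\tilde\pi_{s,1}W_{y|s,1}\log M_{y,s}-o(1).
\]

We add the two contributions and use $\log(1/\beta)\ge\log(1/\max\{P_x,\beta\})$ for the unseen symbols. This gives
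\[
\I(X;Y)\ge\HH_\beta(P)+\I(S,\hat D;Y_0)+\sum_s\tilde\pi_{s,0}\log\tilde\pi_{s,0}+\sum_{y,s}\tilde\pi_{s,1}W_{y|s,1}\log(\beta M_{y,s})-o(1).
\]
The entries of $W$ are at least $\tau$ and \eqref{eq:M} holds. We may therefore replace $\tilde\pi$ by $\hat\pi$, and drop the rounding in $M_{y,s}$, at a cost of $o(1)$. The mutual information on the right becomes $\sum_{y,s,d}\hat\pi_{s,d}W_{y|s,d}\log(W_{y|s,d}/W_y)$. Together with the two sums it adds up to $F_{\eps,\hat\pi}(W)+\log(1-\tau)\sum_s\hat\pi_{s,1}$. The theorem now follows from \eqref{eq:W}. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:samples}}\label{app:samples}

Let $P$ be uniform. Publishing $U$ is private at $P$, so $\I^*_\infty(P)\ge\log a_2$. Consider a valid learner that achieves $\I_P(X;Y)\ge\log a_2-1$ with probability at least $1/2$.

Fix a class $s_0$, and put $C=\lceil20\e^8\rceil$ and $r=C\eps$. Partition every other class into groups of between $C$ and $2C$ symbols. A \emph{pattern} selects at most one symbol from each group. It defines a distribution $P'$, in which selected symbols have weight $1+r$ and all other symbols have weight $1$.

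Call $x=(s,u)$ \emph{exposed} by a protocol if $Q_{y|x}\ge\e^{-8}a_2Q_{y|s}>0$ for some $y$. Suppose that $Q$ is private at $P$ and that a pattern selects an exposed symbol. Then
\[
\PP_{P'}(Y=y|S=s)\ge\frac{1+r\e^{-8}}{1+r/C}\,Q_{y|s}\ge\frac{1+20\eps}{1+\eps}\,Q_{y|s}>\e^{2\eps}Q_{y|s}\ge\e^\eps\,\PP_{P'}(Y=y|S=s_0),
\]
so $Q$ is not private at $P'$.

If $Q$ is private at $P$ and $\I_P(X;Y)\ge\log a_2-1$, then $\HH(U|S,Y)\le2$ by \eqref{eq:known}. A symbol that is not exposed always has posterior probability below $\e^{-8}$ given $(S,Y)$, so it contributes at least $8/a$ to this entropy. Hence at most $a/4$ symbols are not exposed. Since $a_2\le a/2$, at least $a/4$ symbols outside class $s_0$ are exposed.

We now Poissonise. Let the counts $N_x$ be independent Poisson variables, with mean $\mu=10n/a$ times the weight of $x$. We feed the learner the first $n$ records in a random order, and we output a constant protocol if there are fewer than $n$. For every pattern, the output is private at $P'$ with probability at least $1-\alpha$. The likelihood ratio for selecting $x$ is $\lambda_x=(1+r)^{N_x}\e^{-\mu r}$. Put $t=\mu r^2$. Under the empty pattern,
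\[
\EE\lambda_x=1,\qquad\EE\lambda_x^2=\e^t,\qquad\EE\lambda_x^{-1}=\e^{t/(1+r)}\le\e^t .
\]

Draw a random pattern in which each group, independently with probability $\nu=\frac1{20}(a\e^t)^{-1/2}$, selects one of its symbols uniformly. The likelihood ratio of this mixture with respect to the empty pattern is
\[
\Lambda=\prod_{\mathcal G}(1-\nu+\nu\bar\lambda_{\mathcal G}),
\]
where $\bar\lambda_{\mathcal G}$ is the average of $\lambda_x$ over the group $\mathcal G$. Under the empty pattern we have the following bounds.
\begin{itemize}
\item There are at least $n$ records with probability at least $1-\e^{-4}>0.98$. So with probability at least $0.49-\alpha\ge0.44$, the output is private at $P$ and exposes at least $a/4$ symbols outside class $s_0$.
\item Each $\lambda_x$ is below $\e^{-t}/400$ with probability at most $1/400$. So with probability at least $0.98$, at most $a/8$ of them are.
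\item We have $\operatorname{Var}\Lambda\le(1+\nu^2\e^t)^a-1\le\e^{1/400}-1$. So $\Lambda\ge1/2$ with probability at least $0.989$.
\item With probability at least $1-a\nu^2\e^t=0.9975$, all $x$ satisfy $\nu\lambda_x\le1$.
\end{itemize}
All four events hold with probability at least $0.4$ under the empty pattern. Since $\Lambda\ge1/2$ on their intersection, they hold with probability at least $0.2$ under the mixture.

Condition on counts and an output for which they hold. Under the posterior the groups are independent, and $x\in\mathcal G$ is selected with probability
\[
\frac{\nu\lambda_x/|\mathcal G|}{1-\nu+\nu\bar\lambda_{\mathcal G}}\ge\frac{\nu\lambda_x}{4C}.
\]
At least $a/8$ exposed symbols outside class $s_0$ have $\lambda_x\ge\e^{-t}/400$. Their posterior probabilities sum to at least $\Sigma=c\sqrt a\,\e^{-3t/2}$, where $c>0$ is universal. One of them is therefore selected with probability at least $1-\e^{-\Sigma}$, and in that case privacy fails.

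Validity now gives $0.2\,(1-\e^{-\Sigma})\le\alpha\le1/20$, which implies $\Sigma\le6\alpha$. For $a$ above a universal constant we conclude that
\[
\frac{15\,C^2\eps^2n}{a}=\frac{3t}2\ge\log\frac{c\sqrt a}{6\alpha}\ge\frac14\log\frac a\alpha .
\]
This is the required bound on $n$. \qed

\end{document}
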